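# A short proof of the optimality of personalized adaptive validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized adaptive validation selects the tuning parameter of a ridge-type estimator separately for each patient. Huang, Düren, Hellton, and Lederer showed that, under orthonormal design, the resulting prediction error is at most three times an oracle bound. We prove their theorem from one derivative and two triangle inequalities. The proof compares the estimators with least squares instead of with the unknown regression vector, and this comparison shows that no validation test can fail. Under the same assumptions, the factor 3 drops to 1, which is best possible.

*Keywords and phrases:* personalized prediction, tuning parameter calibration, adaptive validation, euclidean distance ridge, oracle inequality.

## 1. Introduction

Personalized medicine asks for predictions that are accurate for the patient at hand. Such predictions are often computed from genomic data by ridge regression (Hoerl and Kennard, 1970). Its tuning parameter is traditionally chosen by cross-validation (Stone, 1974) and is then shared by all patients.

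Two proposals let the tuning parameter vary with the patient. Hellton and Hjort (2018) minimize a plug-in estimate of the patient's mean squared error. Huang et al. (2019) remove the square from the ridge penalty and calibrate the resulting *euclidean distance ridge* (edr) by patient-specific pairwise tests. Their main result, Theorem 3.1 of that paper, states that for orthonormal design this calibration loses at most a factor 3 against the bound of an oracle who knows the noise.

Their proof is the only one we are aware of. It follows Lepski's method (Lepski, Mammen and Spokoiny, 1997) in the form developed for the lasso by Chichignoud, Lederer and Wainwright (2016); see also Li and Lederer (2019). It first derives an oracle inequality for tuning parameters that dominate the noise. It then applies this inequality twice, in an argument by contradiction, to locate the selected parameter. Finally, it applies the inequality a third time to pass from the selected estimator to the truth by way of the oracle estimator.

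In this paper, we show that Lepski's argument is not needed. The distance from each edr prediction to the least-squares prediction is exactly half of that prediction's test tolerance, whatever the noise. Hence, all tests pass, and the error of the selected estimator can be read off directly.

Section 2 fixes the notation, and Section 3 states the results. Section 4 draws a computational consequence, and Section 5 concludes. The proofs are collected in Appendix A; the whole proof of the main theorem is in A.1 and A.2. Appendices B and C, which that proof does not use, concern vanishing estimators and general designs.

## 2. Problem Setup

The outcome $y\in\mathbb R^n$ and the design matrix $X\in\mathbb R^{n\times p}$ are linked by
$$
y=X\beta^*+u,
$$
where $\beta^*\in\mathbb R^p$ is unknown and the noise $u\in\mathbb R^n$ is arbitrary. A patient is described by a nonzero vector $z\in\mathbb R^p$, and an estimator $\hat\beta$ is judged by the personalized prediction error $|z^\top(\beta^*-\hat\beta)|$.

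As in the original theorem, the design is orthonormal, $X^\top X=I_{p\times p}$. The least-squares estimator is then
$$
\tilde\beta:=X^\top y=\beta^*+X^\top u. \tag{2.1}
$$

Let $\mathcal R\subset[0,\infty)$ be a finite, nonempty grid, which may depend on the data. For $r\in\mathcal R$, the edr estimator is
$$
\hat\beta[r]:=\operatorname*{arg\,min}_{\beta\in\mathbb R^p}\Bigl\{\|y-X\beta\|_2^2+r\|\beta\|_2\Bigr\}, \tag{2.2}
$$
and we set
$$
c[z,r]:=\frac{|z^\top\hat\beta[r]|}{\|z\|_2\,\|\hat\beta[r]\|_2}\in[0,1],
\qquad
b[r]:=c[z,r]\cdot\|z\|_2\cdot r .
$$
We call $b[r]$ the *tolerance* of $r$.

Here, as in Huang et al. (2019), the definition of $c[z,r]$ presupposes that $\hat\beta[r]\neq0$ for $r\in\mathcal R$. Appendix B shows that this holds for the grids of their pipeline whenever $\tilde\beta\ne0$, and it explains how to cover all other grids.

## 3. Methodology

We start from an identity that involves neither $\beta^*$ nor $u$ and requires no lower bound on the tuning parameter.

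**Lemma 3.1** (Distance to least squares). *For every $r\in\mathcal R$,*
$$
\bigl|z^\top(\tilde\beta-\hat\beta[r])\bigr|=\frac{b[r]}2 .
$$

The lemma is the first-order condition of (2.2), read in the direction $z$. That condition is standard. It underlies the soft-thresholding formula for the group lasso (Yuan and Lin, 2006), and Huang et al. (2019) derive their oracle inequality from it. Our contribution is to apply it directly to the tests.

The next two definitions are Definitions 3.1 and 3.2 of Huang et al. (2019), written in terms of $b$ and with denominators cleared.

**Definition 3.1** (Oracle tuning parameter). An oracle tuning parameter is any
$$
r_o\in\operatorname*{arg\,min}_{r\in\overline{\mathcal R}}b[r],
\qquad\text{where}\quad
\overline{\mathcal R}:=\bigl\{r\in\mathcal R:\ b[r]\ge2|(Xz)^\top u|\bigr\}.
$$

**Definition 3.2** (Personalized adaptive validation). A pair $r',r''\in\mathcal R$ passes the test if
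$$
\bigl|z^\top(\hat\beta[r']-\hat\beta[r''])\bigr|\le b[r']+b[r'']. \tag{3.1}
$$
The admissible set $\mathcal R_A$ consists of those $r\in\mathcal R$ for which all pairs $r',r''\in\mathcal R$ with $r',r''\ge r$ pass. The selected tuning parameter is any
$$
\hat r\in\operatorname*{arg\,min}_{r\in\mathcal R_A}b[r].
$$

We can now state the main result.

**Theorem 3.1** (Optimality with factor one). *Under orthonormal design, $\mathcal R_A=\mathcal R$ and*
$$
\bigl|z^\top(\beta^*-\hat\beta[\hat r])\bigr|\le|(Xz)^\top u|+\frac12\min_{r\in\mathcal R}b[r]. \tag{3.2}
$$
*In particular, whenever an oracle tuning parameter exists,*
$$
\bigl|z^\top(\beta^*-\hat\beta[\hat r])\bigr|\le c[z,r_o]\cdot\|z\|_2\cdot r_o. \tag{3.3}
$$

Theorem 3.1 of Huang et al. (2019) is (3.3) with the right-hand side multiplied by 3. Our proof needs no preliminary oracle inequality and no argument by contradiction, and it never bounds the error of $\hat\beta[r_o]$.

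It also ignores the order of the grid. The earlier proof needs every grid point above $r_o$ to lie in $\overline{\mathcal R}$, which rests on the monotonicity of $b$. This monotonicity is true (see A.5) but is left implicit there.

Two examples complement the theorem.

**Example 3.1** (Sharpness). *Let $n=p=1$, $X=z=1$, $\beta^*=2$, $u=-1/2$, and $\mathcal R=\{1,2\}$. Then both sides of (3.3) equal $1$, so the factor cannot be lowered further.*

**Example 3.2** (Gaussian noise). *Let $X$ and $z$ be fixed, $u\sim\mathcal N_n[0,\sigma^2I_{n\times n}/n]$, and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$
\bigl|z^\top(\beta^*-\hat\beta[\hat r])\bigr|\le\biggl(\sigma\sqrt{\frac{2\log(2/\delta)}{n}}+\frac{\min\mathcal R}{2}\biggr)\|z\|_2 .
$$

This gives the rate $\sigma/\sqrt n$ of Huang et al. (2019, Example 3.1) as soon as the grid reaches down to that order.

## 4. Algorithm

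Since every tuning parameter is admissible, the calibrated prediction can be computed without running any test.

**Corollary 4.1** (Closed form). *Under orthonormal design,*
$$
z^\top\hat\beta[\hat r]=\biggl(1-\frac{\min\mathcal R}{2\|\tilde\beta\|_2}\biggr)z^\top\tilde\beta ,
$$
*and $\hat r=\min\mathcal R$ whenever $z^\top\tilde\beta\neq0$.*

Thus, in the setting of the theorem, all patients receive the same amount of shrinkage. The experiments of Huang et al. (2019) have $p>n$, so their designs are not orthonormal and the corollary does not apply to them.

## 5. Conclusion

The optimality of personalized adaptive validation follows from the first-order condition of the edr once least squares is taken as the point of reference (Lemma 3.1). This route is shorter than Lepski's argument and gives the sharp factor (Theorem 3.1 and Example 3.1). It also shows that the guarantee owes nothing to the tests (Corollary 4.1). A theory of what the tests contribute would have to treat non-orthonormal designs.

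## Appendix A: Proofs

### A.1. Proof of Lemma 3.1

Since $\hat\beta[r]\ne0$, the objective in (2.2) is differentiable at its minimizer, so its gradient vanishes there. With $X^\top X=I_{p\times p}$ and $X^\top y=\tilde\beta$, this reads
$$
\tilde\beta-\hat\beta[r]=\frac r2\cdot\frac{\hat\beta[r]}{\|\hat\beta[r]\|_2}. \tag{A.1}
$$
Multiply by $z^\top$ and take absolute values. $\square$

### A.2. Proof of Theorem 3.1

For all $r',r''\in\mathcal R$, the triangle inequality through $z^\top\tilde\beta$ and Lemma 3.1 give
$$
\bigl|z^\top(\hat\beta[r']-\hat\beta[r''])\bigr|\le\frac{b[r']}2+\frac{b[r'']}2 .
$$
So every pair passes (3.1). Hence $\mathcal R_A=\mathcal R$ and $b[\hat r]=\min_{r\in\mathcal R}b[r]$. Going through $z^\top\tilde\beta$ once more and using (2.1), we get
$$
\bigl|z^\top(\beta^*-\hat\beta[\hat r])\bigr|\le|(Xz)^\top u|+\frac{b[\hat r]}2 ,
$$
which is (3.2). Each summand is at most $b[r_o]/2$, the first because $r_o\in\overline{\mathcal R}$ and the second because $\hat r$ minimizes $b$. This proves (3.3). $\square$

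### A.3. Proof of Example 3.1

Here $y=3/2$, so $\hat\beta[r]=(3-r)/2$ and $b[r]=r$ for $r\in\{1,2\}$. Since $2|(Xz)^\top u|=1$, we have $r_o=1$, and since $\mathcal R_A=\mathcal R$, we have $\hat r=1$. The error is $|2-1|=1=b[r_o]$. $\square$

### A.4. Proof of Example 3.2

The variable $(Xz)^\top u$ is centered Gaussian with variance $\sigma^2\|z\|_2^2/n$. A standard normal $V$ satisfies $\mathbb P\{|V|>x\}\le2e^{-x^2/2}$ for $x>0$. Hence, with probability at least $1-\delta$,
$$
|(Xz)^\top u|\le\sigma\sqrt{2\log(2/\delta)/n}\;\|z\|_2 .
$$
Insert this and $b[\min\mathcal R]\le\|z\|_2\min\mathcal R$ into (3.2). $\square$

### A.5. Proof of Corollary 4.1

By (A.1), $\tilde\beta$ is a positive multiple of $\hat\beta[r]$. Thus $\hat\beta[r]/\|\hat\beta[r]\|_2=\tilde\beta/\|\tilde\beta\|_2$, and for every $r\in\mathcal R$,
$$
\hat\beta[r]=\biggl(1-\frac r{2\|\tilde\beta\|_2}\biggr)\tilde\beta,
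\qquad
c[z,r]=c_0:=\frac{|z^\top\tilde\beta|}{\|z\|_2\|\tilde\beta\|_2}. \tag{A.2}
$$
If $z^\top\tilde\beta\ne0$, then $b$ is strictly increasing, so $\mathcal R_A=\mathcal R$ forces $\hat r=\min\mathcal R$, and the formula follows. If $z^\top\tilde\beta=0$, both sides of the formula vanish. $\square$

## Appendix B: Vanishing Estimators

The objective in (2.2), minus its value at zero, is
$$
\|\beta\|_2^2-2\tilde\beta^\top\beta+r\|\beta\|_2\ \ge\ \|\beta\|_2\bigl(\|\beta\|_2+r-2\|\tilde\beta\|_2\bigr),
$$
with equality for nonnegative multiples of $\tilde\beta$. Therefore, $\hat\beta[r]=0$ if and only if $r\ge2\|\tilde\beta\|_2$.

Huang et al. (2019, Section 4) build their grid from ridge parameters $t>0$ through $r=2\|X^\top(y-X\hat\beta_{\rm ridge}[t])\|_2$. Under orthonormal design, $\hat\beta_{\rm ridge}[t]=\tilde\beta/(1+t)$, so $r=2\|\tilde\beta\|_2\,t/(1+t)$. No estimator on such a grid vanishes unless $\tilde\beta=0$.

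If a grid does contain points $r\ge2\|\tilde\beta\|_2$, then $c[z,r]$ is $0/0$ there and needs a convention. Assign it any value in $[c_0,1]$, where $c_0$ is as in (A.2), or $c_0:=0$ if $\tilde\beta=0$. This includes the continuous extension $c_0$ and the conservative value $1$. At such points,
$$
\bigl|z^\top(\tilde\beta-\hat\beta[r])\bigr|=c_0\|z\|_2\|\tilde\beta\|_2\le b[r]/2 .
$$
The proof in A.2 uses Lemma 3.1 only as an upper bound, so Theorem 3.1 then holds for every grid.

In contrast, the convention $0/0=0$ makes (3.3) false with any constant factor, including 3. Take $n=p=1$, $X=z=1$, $\beta^*=1-\varepsilon/2$, $u=\varepsilon/2$, and $\mathcal R=\{\varepsilon,2\}$ with $\varepsilon\in(0,1)$. The point $2$ is admissible and has tolerance zero, so it is selected. Its error is $1-\varepsilon/2$, while $b[r_o]=\varepsilon$ can be arbitrarily small.

## Appendix C: Beyond Orthogonality

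The argument carries over to any design if the tolerances are adjusted. Suppose that $z$ lies in the row space of $X$, so that $z=X^\top Xv$ for some $v\in\mathbb R^p$, and that no estimator on the grid vanishes. Put
$$
b_v[r]:=r\,\frac{|v^\top\hat\beta[r]|}{\|\hat\beta[r]\|_2}.
$$
The first-order condition is now $2X^\top(y-X\hat\beta[r])=r\hat\beta[r]/\|\hat\beta[r]\|_2$. Multiplying it by $v^\top$, and multiplying the model equation by $(Xv)^\top$, gives
$$
\bigl|(Xv)^\top y-z^\top\hat\beta[r]\bigr|=\frac{b_v[r]}2,
\qquad
(Xv)^\top y=z^\top\beta^*+(Xv)^\top u .
$$
These identities take the place of Lemma 3.1 and (2.1). Replace $b$ by $b_v$ and $(Xz)^\top u$ by $(Xv)^\top u$ in Definitions 3.1 and 3.2. The proof in A.2, with $(Xv)^\top y$ in place of $z^\top\tilde\beta$, then shows that all tests pass and that
$$
\bigl|z^\top(\beta^*-\hat\beta[\hat r])\bigr|\le b_v[r_o].
$$
For orthonormal design, $v=z$, and this is (3.3). We make no claim about the unadjusted tolerances under general designs.
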